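# Conditional Risk Minimization over All Contexts: A Union-Ball Theorem for Kernels and the Limits of Its Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Decisions that use side information are seldom made for one context only. Xie and Li (2025) showed that the conditional laws which an optimal transport ball induces on a single event form a union of transport balls. We extend their theorem to an arbitrary conditioning statistic, describing jointly the conditional laws in all contexts under one shared transport budget. This leads to a program with $N+1$ variables, where $N$ is the sample size. When the context distribution is atomless, the program is exact for every measurable law-invariant risk functional that satisfies a growth bound, with no continuity or concavity assumption. For losses convex in the decision, it is convex for every distortion risk measure, including value-at-risk and inverse-S probability weighting. When there are atoms, its error is controlled by the weight of the $N+1$ largest ones. Unless P = NP, no polynomial-time method improves this bound by more than a constant factor.

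## 1 Introduction

A bank that runs several stress scenarios, or a retailer that orders for many customer profiles, needs a rule assigning a decision to each context. Let $X$ be the covariates and $Y$ the uncertain outcome. The context is a statistic $S(X)$, defined on a covariate region $\mathcal N$. Given a loss $\ell$, a risk functional $\rho$ and a distribution $\nu$ of contexts, the problem is

$$
\inf_{\boldsymbol\alpha}\int \rho_{\mathbb Q}\big[\ell(Y,\boldsymbol\alpha(s))\mid X\in\mathcal N,\ S(X)=s\big]\,\nu(ds).\tag{1}
$$

A constant $S$ gives conditional risk minimization (CRM) on one event. A finite-valued $S$ gives several regimes, and $S(x)=x$ conditions on the whole covariate.

The joint law $\mathbb Q$ is unknown, so one takes the worst case over an optimal transport (OT) ball around the empirical law. For constant $S$, Theorem 1 of Xie and Li (2025) rewrites this worst case as one over a union of OT balls on the outcome space. It assumes that the risk is OT-continuous, and their convex reformulations concern risks that are concave in the distribution.

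Using that theorem separately in each context does not solve the robust version of (1). The adversary could then spend its whole budget, and use the same samples, in every context. The resulting conditional laws need not come from any one distribution in the ball.

We treat all contexts together and obtain four results.

1. **Representation.** For every Borel statistic, the induced conditional kernels form a union of products of OT balls, up to attainment of the budget (Theorem 1). The two union-ball formulas of Xie and Li are the one-context case.
2. **Exactness for arbitrary risk.** A program with one price per sample and one for the budget is exact when $\nu$ is atomless. For general $\nu$ we bound its error in terms of the atoms (Theorem 3).
3. **Convexity for arbitrary distortions.** For distortion risk measures the program is explicit, and it is convex even if the distortion is not (Proposition 5 and Corollary 6). For one event and a convex distortion, we replace the exponentially many multipliers of Xie and Li by $N+1$. We also cover the case left blank in their Table 1 (Proposition 7).
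4. **Optimality.** Improving the error bound by more than an absolute constant is NP-hard, already for conditional expectations (Theorem 8).

### 1.1 Related Literature

The single-event models are due to Nguyen et al. (2021) and Esteban-Pérez and Morales (2022). The most general union-ball result we know is that of Li and Wu (2026), which allows several data sources and general costs. Yang, Jiang and Lyu (2026) study conditional chance constraints. Each of these works conditions on one event.

Frogner et al. (2021) fix the covariate marginal inside a Wasserstein ball, derive a dual with one multiplier per sample, and solve it by stochastic gradients. Their objective is an expected loss with finitely many labels, so it is linear in the joint law. Our program extends the form of theirs to nonlinear conditional risks and uncertain context masses.

Convexification by an atomless measure is classical (Aumann and Perles 1965); Kalogerias and Pougkakiotis (2022) use it for risk constraints. Luo and Zhang (2008) found a similar contrast between a hard discrete problem and a continuous one with no duality gap. Our rounding on the atoms is the Shapley–Folkman argument of Aubin and Ekeland (1976), in the extreme-point form of Udell and Boyd (2016).

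Replacing a distortion by its envelope is a form of ironing (Myerson 1981). Pesenti, Wang and Wang (2025) justify it for ambiguity sets closed under concentration. For one Wasserstein ball it generally changes the value, as Liu, Wang and Wang (2026) show. We find that it is exact for atomless contexts. For value-at-risk, the mechanism is related to posterior quantiles (Kolotilin and Wolitzky 2024). The view of a spectral risk measure as a transport problem appears in Ennaji et al. (2022), and Jin, Laeven and den Hertog (2025) study rank-dependent models with uncertain probabilities.

## 2 An OT Framework for Conditioning on a Statistic

### 2.1 Preliminaries and the Robust Model

Let $\mathcal X,\mathcal Y,\mathcal S$ be Polish spaces. Write $\mathrm I_z$ for a point mass and $\Sigma_N$ for the probability simplex. Put

$$
\widehat{\mathbb P}=\frac1N\sum_{i=1}^N\mathrm I_{(\widehat x_i,\widehat y_i)},\qquad
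\widehat{\mathbb P}_p=\sum_{i=1}^Np_i\mathrm I_{\widehat y_i}\quad(p\in\Sigma_N).
$$

The transport cost is $\mathbb D_{\mathcal X}(x,x')+\mathbb D_{\mathcal Y}(y,y')$. Both terms are continuous, symmetric, nonnegative and zero on the diagonal. We write $\mathcal W$ for the OT cost and $\mathbb B_\delta(\cdot)$ for the closed OT ball, on $\mathcal X\times\mathcal Y$ or on $\mathcal Y$.

Let $\mathcal N\subsetneq\mathcal X$ be Borel, let $S:\mathcal N\to\mathcal S$ be Borel and onto, and let $\nu$ be a probability measure on $\mathcal S$. The mass bounds are Borel functions $0<\omega_1\le\omega_2$ on $\mathcal S$ that take finitely many values. A joint law $\mathbb Q$ is *feasible* if

$$
\mathbb Q\in\mathbb B_{\delta_0}(\widehat{\mathbb P}),\qquad
\omega_1(s)\,\nu(ds)\le\mathbb Q\big(X\in\mathcal N,\ S(X)\in ds\big)\le\omega_2(s)\,\nu(ds).\tag{2}
$$

We assume $\chi:=1-\int\omega_1\,d\nu\ge0$. If $\chi=0$, the lower bound in (2) must hold with equality, and we take $\omega_2=\omega_1$. The case $\mathcal N=\mathcal X$ with $\omega_1=\omega_2=1$ is covered by adjoining an isolated point to $\mathcal X$.

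For feasible $\mathbb Q$, the law $\mathbb Q_s$ of $Y$ given $X\in\mathcal N$ and $S(X)=s$ is defined for $\nu$-almost every $s$. Let $\mathcal K$ be the set of these kernels $(\mathbb Q_s)$. A *policy* is a measurable map $\boldsymbol\alpha:\mathcal S\to\mathcal A$, where $\mathcal A$ is a nonempty Borel subset of a Polish space. With $f(\alpha,\mu)=\rho_\mu[\ell(Y,\alpha)]$, the robust version of (1) is

$$
V^*=\inf_{\boldsymbol\alpha}V(\boldsymbol\alpha),\qquad
V(\boldsymbol\alpha)=\sup_{(\mu_s)\in\mathcal K}\int f(\boldsymbol\alpha(s),\mu_s)\,\nu(ds).\tag{3}
$$

Define the entry and exit costs of sample $i$ by

$$
d_i(s)=\inf_{x\in\mathcal N,\ S(x)=s}\mathbb D_{\mathcal X}(\widehat x_i,x),\qquad
e_i=\inf_{x\notin\mathcal N}\mathbb D_{\mathcal X}(\widehat x_i,x).
$$

For a vector in $\mathbb R^N$, a bar denotes the mean of its entries, as in $\bar e$. Let $M(\mu)=\int\min_i\mathbb D_{\mathcal Y}(\widehat y_i,y)\,\mu(dy)$. The following assumption is in force throughout.

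**Assumption 2.1.**

(i) Each $d_i$ is $\nu$-integrable.

(ii) The function $f$ is Borel on $\mathcal A\times\{\mu:M(\mu)<\infty\}$, and $|f(\alpha,\mu)|\le C(1+M(\mu))$ for some constant $C$.

### 2.2 A Union-Ball Formulation for Conditional Kernels

A *triple* consists of measurable maps $m:\mathcal S\to\mathbb R$, $p:\mathcal S\to\Sigma_N$ and $\delta:\mathcal S\to\mathbb R_+$, with $\omega_1\le m\le\omega_2$ and $\delta$ integrable. It assigns a mass, a center and a radius to each context. Its sample usage and its budget are

$$
u=\int m\,p\,d\nu\in\mathbb R^N,\qquad
B=\bar e+\int m\,\big(\delta+p^\top(d-e)\big)\,d\nu.\tag{4}
$$

Let $\mathcal V$ be the set of triples with $u\le\mathbf 1/N$ and $B\le\delta_0$. Define

$$
\mathcal U=\bigcup_{(m,p,\delta)\in\mathcal V}\Big\{\text{kernels }(\mu_s):\ \mu_s\in\mathbb B_{\delta(s)}\big(\widehat{\mathbb P}_{p(s)}\big)\text{ for }\nu\text{-a.e. }s\Big\},
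$$

and let $\mathcal U^\circ$ be the same union restricted to $B<\delta_0$. Finally, set $\delta_{\min}=\inf\{B:u\le\mathbf 1/N\}$. This is finite, because the triple $(\omega_1,\mathbf 1/N,0)$ qualifies.

For context laws with atoms we sometimes use the condition

$$
\liminf_{t\downarrow0}f\big(\alpha,(1-t)\mu+t\widehat{\mathbb P}_p\big)\ge f(\alpha,\mu)\quad\text{for all }\alpha,\ p\text{ and }\mu\text{ with }M(\mu)<\infty.\tag{L}
$$

It holds if $f$ is concave in $\mu$. It also holds if $f$ is OT-continuous and $\mathbb D_{\mathcal Y}$ is a power of a norm, since $\mathcal W((1-t)\mu+t\widehat{\mathbb P}_p,\mu)\le t\,\mathcal W(\widehat{\mathbb P}_p,\mu)\to0$.

**Theorem 1.**

(i) *We have $\mathcal U^\circ\subset\mathcal K\subset\mathcal U$. The kernels of a triple in $\mathcal V$ with $B=\delta_0$ also lie in $\mathcal K$ if the infima it uses are attained. These are $d_i(s)$ for a.e. $s$ with $p_i(s)>0$, and $e_i$ when $u_i<1/N$.*

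(ii) *Let $\delta_0>\delta_{\min}$, and suppose that $\nu$ is atomless or that (L) holds. Then, for every policy, the supremum in (3) is the same over $\mathcal U^\circ$, $\mathcal K$ and $\mathcal U$.*

In particular, (2) is feasible for $\delta_0>\delta_{\min}$ and infeasible for $\delta_0<\delta_{\min}$. The contexts interact through only $N+1$ scalar constraints, however many contexts there are.

**Remark 2.** Let $\mathcal S$ be one point and put $\varepsilon=1/m$. The constraints defining $\mathcal V$ become

$$
\frac1\varepsilon\in[\omega_1,\omega_2],\qquad p_i\le\frac{\varepsilon}{N},\qquad
\delta\le\varepsilon(\delta_0-\bar e)-p^\top(d-e).\tag{5}
$$

For a closed ball $\mathcal N\subset\mathbb R^n$ and norm-power costs, $d_i-e_i$ is the cost of reaching the boundary, with a plus sign outside the ball and a minus sign inside. Thus (5) gives the union in Theorem 1 of Xie and Li. With one context, the proof under (L) needs only that $f$ be finite, in place of the growth bound.

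Their Theorem 2, on partial transport, follows by adjoining to $\mathcal X$ an isolated point that is reachable at zero cost, and taking $\omega_1=\omega_2=\beta$ with radius $\beta\delta_0$.

## 3 Tractability of Distributionally Robust CRM over All Contexts

From now on $\delta_0>\delta_{\min}$. Table 1 lists the results of this section. Concavity always refers to mixtures of distributions.

**Table 1.** Results by context distribution and risk functional.

| Context law $\nu$ | Risk functional | Conclusion | Reference |
|---|---|---|---|
| Atomless | Arbitrary | Exact program | Theorem 3 |
| Atomless | Any distortion | Exact convex program | Corollary 6 |
| Masses fixed on the atoms | Concave | Exact program | Theorem 3 |
| One context | Concave | Exact program | Proposition 7 |
| Arbitrary | Bounded | Error at most $R\Gamma$ | Theorem 3 |
| Finite | Expectation | Error $cR\Gamma$ is NP-hard | Theorem 8 |

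### 3.1 Arbitrary Risk Functionals

As in Xie and Li, let $g(\alpha,p,\delta)$ be the supremum of $f(\alpha,\cdot)$ over $\mathbb B_\delta(\widehat{\mathbb P}_p)$. For $b\in\mathbb R^N$ and $\lambda\ge0$, define

$$
H(\alpha,b,\lambda)=\sup_{p\in\Sigma_N,\ \delta\ge0}\big\{g(\alpha,p,\delta)-b^\top p-\lambda\delta\big\}.
$$

Given a budget price $\lambda$ and sample prices $\psi\in\mathbb R^N_+$, the penalized risk in context $s$ is

$$
\Phi(\alpha,s;\lambda,\psi)=\max_{j=1,2}H\Big(\alpha,\ \omega_j(s)\big(\psi+\lambda(d(s)-e)\big),\ \omega_j(s)\lambda\Big).
$$

Consider the programs

$$
D(\boldsymbol\alpha)=\inf_{\lambda\ge0,\ \psi\ge0}\ \lambda(\delta_0-\bar e)+\bar\psi+\int\Phi(\boldsymbol\alpha(s),s;\lambda,\psi)\,\nu(ds),\tag{6}
$$

$$
D^*=\inf_{\lambda\ge0,\ \psi\ge0}\ \lambda(\delta_0-\bar e)+\bar\psi+\int\inf_{\alpha\in\mathcal A}\Phi(\alpha,s;\lambda,\psi)\,\nu(ds).\tag{7}
$$

Two quantities control their accuracy. The first is the oscillation

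$$
R=\sup_{\alpha,\mu,\mu'}\{f(\alpha,\mu)-f(\alpha,\mu')\}\in[0,\infty].
$$

For the second, put $\kappa(s)=1-\omega_1(s)/\omega_2(s)$ if $f$ is concave in $\mu$, and $\kappa(s)=1$ otherwise. Let $\Gamma$ be the sum of the $N+1$ largest numbers $\kappa(s)\nu(\{s\})$, or of all of them if there are fewer. We use the convention $\infty\cdot0=0$.

**Theorem 3.** *For every policy the infimum in (6) is attained. Moreover, $D^*=\inf_{\boldsymbol\alpha}D(\boldsymbol\alpha)$, and*

$$
V(\boldsymbol\alpha)\le D(\boldsymbol\alpha)\le V(\boldsymbol\alpha)+R\Gamma,\qquad
V^*\le D^*\le V^*+R\Gamma.
$$

*In particular, both programs are exact if $\nu$ is atomless. They are also exact if $f$ is concave in $\mu$ and $\omega_1=\omega_2$ on the atoms of $\nu$.*

The theorem also produces a policy. Take $\eta$-optimal prices in (7), and in each context choose an $\eta$-minimizer of $\Phi(\cdot,s;\lambda,\psi)$. The proof shows that this can be done measurably. The resulting worst-case risk is at most $V^*+R\Gamma+2\eta$.

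**Remark 4.** A fixed number $K$ of atoms can be handled to any accuracy if $f$ is concave and $R<\infty$. Split the mass interval of each atom into pieces whose endpoints have ratio at most $\exp(\eta)$. For fixed mass bounds this gives $O(\eta^{-K})$ boxes, and $\Gamma\le\eta$ on each. Keep the boxes whose own $\delta_{\min}$ is below $\delta_0$. Every triple in $\mathcal V$ with $B<\delta_0$ lies in one of them. By Theorems 1(ii) and 3, the largest value of (6) over these boxes lies between $V(\boldsymbol\alpha)$ and $V(\boldsymbol\alpha)+R\eta$.

### 3.2 Risk Functionals in Distortion Form

Let $h:[0,1]\to[0,1]$ be nondecreasing and right-continuous, with $h(0)=0$ and $h(1-)=1$. Its distortion risk measure is $\rho_h(Z)=\int z\,dh(F_Z(z))$. We do not assume that $h$ is convex. Let $\check h$ be the greatest convex minorant of $h$, and let $\sigma$ be the right derivative of $\check h$. Put

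$$
\phi_i(t,\alpha,\lambda)=\sup_{y\in\mathcal Y}\big\{t\,\ell(y,\alpha)-\lambda\mathbb D_{\mathcal Y}(\widehat y_i,y)\big\}.
$$

**Proposition 5.** *For $\rho=\rho_h$ and a real-valued Borel loss,*

$$
H(\alpha,b,\lambda)=\int_0^1\max_{i\le N}\big\{\phi_i(\sigma(a),\alpha,\lambda)-b_i\big\}\,da.\tag{8}
$$

*If $\mathcal A$ is convex and $\ell$ is convex in $\alpha$, then $H$ is jointly convex in $(\alpha,b,\lambda)$.*

Formula (8) depends on $h$ only through $\check h$, and partial minimization preserves convexity. Theorem 3 therefore gives the following.

**Corollary 6.** *Let $\nu$ be atomless and $\rho=\rho_h$.*

(i) *If $\mathcal A$ is convex and $\ell$ is convex in $\alpha$, then (7) is an exact convex reformulation of (3), and its inner problem in $\alpha$ is convex.*

(ii) *If $\rho_{\check h}$ also satisfies Assumption 2.1, every policy has the same worst-case risk under $h$ and under $\check h$.*

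**Example 3.1.** For value-at-risk at level $\tau\in(0,1)$, we have $h=1_{[\tau,1]}$ and $\sigma=1_{[\tau,1)}/(1-\tau)$. Let $\mathcal Y=\mathbb R^n$, $\mathbb D_{\mathcal Y}(y,y')=\|y-y'\|_2^2$ and $\ell(y,\alpha)=-y^\top\alpha$, with $\mathcal A$ compact and convex. For $\lambda>0$,

$$
H(\alpha,b,\lambda)=-\tau\min_ib_i+\max_i\big\{-\widehat y_i^\top\alpha-(1-\tau)b_i\big\}+\frac{\|\alpha\|_2^2}{4(1-\tau)\lambda}.
$$

This function is second-order cone representable.

Formula (8) is also useful in the original single-event setting, where rescaling by the mass removes the gap in Theorem 3.

**Proposition 7.** *Let $\mathcal S$ be one point and let $f$ be concave in $\mu$. Then*

$$
V(\alpha)=\min_{\lambda\ge0,\ \psi\ge0}\ \max_{j=1,2}\frac{\lambda(\delta_0-\bar e)+\bar\psi}{\omega_j}+H\big(\alpha,\psi+\lambda(d-e),\lambda\big).\tag{9}
$$

*This applies to every convex distortion, with $H$ given by (8).*

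The distortion programs of Xie and Li have multipliers indexed by $2^N-2$ subsets. For costs of order $q>1$ they cover only linear and absolute-value losses. Program (9) has $N+1$ multipliers and one univariate integral, and it allows general losses and costs. For instance, let $\ell(y,\alpha)=\max_k\{a_ky^\top\alpha+c_k\}$ and $\mathbb D_{\mathcal Y}(y,y')=\|y-y'\|^q$ on $\mathbb R^n$. Then, for $t\ge0$ and $\lambda>0$,

$$
\phi_i(t,\alpha,\lambda)=\max_k\Big\{t(a_k\widehat y_i^\top\alpha+c_k)+(q-1)\lambda\Big\|\frac{ta_k\alpha}{q\lambda}\Big\|_*^{q/(q-1)}\Big\}.
$$

### 3.3 The Error Bound Is Optimal

With $K$ equally weighted contexts, Theorem 3 gives an error of at most $R(N+1)/K$. An error of this order is unavoidable for efficient methods, at every integer ratio $K/N$.

**Theorem 8.** *There is an absolute constant $c>0$ such that, for every fixed integer $r\ge1$, computing $V^*$ within additive error $cR\Gamma$ is NP-hard. This holds on instances in which:*

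- *$\mathcal A$ is a singleton, $\rho$ is the expectation, and $\ell(y)=y$ on $\mathcal Y=[0,1]$, so $R=1$;*
- *both transport costs are norms;*
- *$\nu$ is uniform on $K=rN$ regions defined by linear inequalities, and $\frac1{12r}\le\Gamma\le\frac1{9r}$.*

On these instances $H(b,\lambda)=\max_i\max_{y\in\{\widehat y_i,1\}}\{y-\lambda|y-\widehat y_i|-b_i\}$. Hence (7) is a linear program of polynomial size, and it achieves error at most $R\Gamma$.

## 4 A Scalable Solution

Program (7) minimizes an expectation over contexts, so stochastic subgradients apply, as in Frogner et al. (2021). Suppose that $\mathcal A$ is convex and $H$ is jointly convex. This holds under Proposition 5, and also whenever $f$ is convex in $\alpha$. Suppose also that $0\le f\le1$, that $\mathbb D_{\mathcal X},\mathbb D_{\mathcal Y}\le1$, and that $\delta_0\le2$.

Let $\chi'=\chi$ if $\chi>0$, and $\chi'=1$ otherwise. Set

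$$
\Delta=\delta_0-\delta_{\min},\qquad \varrho=\frac{5N}{\chi'\Delta},\qquad L=3(1+\max\omega_2),
$$

$$
G_s(\lambda,\psi)=\lambda(\delta_0-\bar e)+\bar\psi+\inf_\alpha\Phi(\alpha,s;\lambda,\psi).
$$

**Algorithm 1.**

1. Start from $z_1=0\in\mathbb R^{N+1}$.
2. For $t=1,\dots,T$, draw $s_t\sim\nu$ independently. Take a subgradient $\xi_t$ of $G_{s_t}$ at $z_t$ with $\|\xi_t\|_2\le L$, and set $z_{t+1}=\big(z_t-\frac{\varrho}{L\sqrt T}\xi_t\big)_+$.
3. Put $(\lambda,\psi)=\frac1T\sum_{t\le T}z_t$. Return a policy $\boldsymbol\alpha_T$ that $\eta$-minimizes $\Phi(\cdot,s;\lambda,\psi)$ in each context.

**Proposition 9.** *The returned policy satisfies*

$$
\mathbb E\,V(\boldsymbol\alpha_T)\le V^*+\Gamma+\eta+\frac{15N(1+\max\omega_2)}{\chi'\Delta\sqrt T}.
$$

Each iteration involves a convex problem for one context. The bound does not depend explicitly on the dimension of the covariates.

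## 5 A Closed-Form Illustration

Let all samples have covariate $x_0$. Take $S(x)=x$, an atomless $\nu$, and $\omega_1=\omega_2=1$. Let $\ell(y)=y$ on $\mathbb R$ with cost $|y-y'|$, and put $\Delta=\delta_0-\delta_{\min}$. For value-at-risk at level $\tau$,

$$
V^*=\mathrm{CVaR}_\tau\big(\widehat{\mathbb P}_{\mathbf 1/N}\big)+\frac{\Delta}{1-\tau}.
$$

Indeed, Corollary 6 lets us replace value-at-risk by CVaR. The average of the conditional CVaRs is at most the CVaR of the mixture $\int\mu_s\,d\nu$. By Theorem 1, this mixture is within cost $\Delta$ of $\widehat{\mathbb P}_{\mathbf 1/N}$, and CVaR is $1/(1-\tau)$-Lipschitz for this cost. A constant kernel that shifts the top $1-\tau$ of the mass upward by $\Delta/(1-\tau)$ attains the bound.

The limit as $\Delta\downarrow0$ is thus the empirical CVaR. The adversary reaches it by sorting outcomes across contexts, which the model permits because it imposes no continuity on $s\mapsto\mu_s$. This sorting is the source of the convexity in Corollary 6. We make no convexity claim for nonconvex distortions on a single event.

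## Supplement: Technical Appendices

### EC.1. Results Used in the Proofs

**(F1)** (Villani 2009, Theorem 4.1.) On Polish spaces, an optimal coupling exists for every continuous nonnegative cost.

**(F2)** (Bertsekas and Shreve 1978, Propositions 7.47, 7.49 and 7.50.) Let $E$ be a Borel subset of a product of standard Borel spaces with nonempty sections $E_s$, and let $\varphi:E\to\mathbb R$ be Borel. Then $\varphi^*(s)=\sup_{z\in E_s}\varphi(s,z)$ is universally measurable. For each $\eta>0$ there is a universally measurable selector that is optimal wherever the supremum is attained. Elsewhere its value is at least $\varphi^*(s)-\eta$ if $\varphi^*(s)<\infty$, and at least $1/\eta$ otherwise.

**(F3)** (Lyapunov's theorem; Dvoretzky, Wald and Wolfowitz 1951.) Let $\nu_0$ be a finite atomless measure, let $z^1,\dots,z^J$ be integrable $\mathbb R^n$-valued functions, and let $t\in\Sigma_J$. There is a measurable partition $(E_l)$ with $\sum_l\int_{E_l}z^l\,d\nu_0=\sum_lt_l\int z^l\,d\nu_0$.

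**(F4)** (Berman and Karpinski 1999.) There is $c_0>0$ for which the following problem is NP-hard. Given a 3-regular graph on $n$ vertices and an integer $1\le k\le n/2$, distinguish independence number at least $k$ from independence number at most $k-c_0n$.

A universally measurable map from $\mathcal S$ to a standard Borel space agrees $\nu$-a.e. with a Borel map. We discard such null sets without comment.

### EC.2. Main Proofs

A *labelled law* is a probability measure $\pi$ on $\{1,\dots,N\}\times\mathcal Y$ with

$$
\delta(\pi):=\int\mathbb D_{\mathcal Y}(\widehat y_i,y)\,\pi(di,dy)<\infty.
$$

Its marginals are $p(\pi)$ and $\mu(\pi)$. These three maps are Borel and affine in $\pi$, and $M(\mu(\pi))\le\delta(\pi)$.

By (F1), $\mu\in\mathbb B_\delta(\widehat{\mathbb P}_p)$ if and only if some labelled law has marginals $p,\mu$ and $\delta(\pi)\le\delta$. When samples coincide, their mass is divided proportionally among their labels. Consequently,

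$$
H(\alpha,b,\lambda)=\sup_\pi\big\{f(\alpha,\mu(\pi))-b^\top p(\pi)-\lambda\delta(\pi)\big\}.\tag{10}
$$

#### EC.2.1. Proofs of Section 2

**Proof of Theorem 1.** The budget in (4) can be written as

$$
B=\int m\,(\delta+p^\top d)\,d\nu+\sum_i\Big(\frac1N-u_i\Big)e_i.\tag{11}
$$

*(i)* Let $\mathbb Q$ be feasible. By (F1) there is a random vector $(I,X,Y)$ with $I$ uniform on $\{1,\dots,N\}$, $(X,Y)\sim\mathbb Q$, and

$$
\mathbb E\big[\mathbb D_{\mathcal X}(\widehat x_I,X)+\mathbb D_{\mathcal Y}(\widehat y_I,Y)\big]\le\delta_0.\tag{12}
$$

Let $m$ be the $\nu$-density of $\mathbb Q(X\in\mathcal N,S(X)\in\cdot)$. Let $\pi_s$ be the law of $(I,Y)$ given $X\in\mathcal N$ and $S(X)=s$. Put $p(s)=p(\pi_s)$ and $\delta(s)=\delta(\pi_s)$. Since $m\ge\min\omega_1>0$, (12) makes $\delta$ integrable.

We have $\mathbb Q_s=\mu(\pi_s)\in\mathbb B_{\delta(s)}(\widehat{\mathbb P}_{p(s)})$ and $u_i=\Pr(I=i,X\in\mathcal N)\le1/N$. The covariate cost is at least $d_I(S(X))$ when $X\in\mathcal N$, and at least $e_I$ otherwise. Thus (11) and (12) give $B\le\delta_0$. This proves $\mathcal K\subset\mathcal U$.

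Conversely, let $(\mu_s)$ belong to the balls of a triple in $\mathcal V$, and let $\eta>0$. By (F2), select labelled laws $\pi_s$ with marginals $p(s),\mu_s$ and $\delta(\pi_s)\le\delta(s)$. Also select $x_i(s)\in S^{-1}(s)$ with $\mathbb D_{\mathcal X}(\widehat x_i,x_i(s))\le d_i(s)+\eta$. Choose $x_i'\notin\mathcal N$ with $\mathbb D_{\mathcal X}(\widehat x_i,x_i')\le e_i+\eta$.

Define the law of $(I,X,Y)$ as the sum of two measures:

- the image of $m(s)\nu(ds)\pi_s(di,dy)$ under $(s,i,y)\mapsto(i,x_i(s),y)$;
- the measure $\sum_i(1/N-u_i)\,\mathrm I_{(i,x_i',\widehat y_i)}$.

Each label has total mass $1/N$. The law of $(X,Y)$ has context density $m$ and conditional kernel $(\mu_s)$. By (11), its transport cost from $\widehat{\mathbb P}$ is at most $B+\eta$. If $B<\delta_0$, take $\eta=\delta_0-B$. If the infima used are attained, choose exact minimizers, which gives cost at most $B$.

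*(ii)* The atomless case follows from inequality (15) below, whose proof uses only part (i). Assume (L), and let $(\mu_s)\in\mathcal U$ with triple $(m,p,\delta)$. Since $\delta_0>\delta_{\min}$, some triple $(m',p',0)\in\mathcal V$ has budget below $\delta_0$. For $t\in(0,1)$, put

$$
m^t=(1-t)m+tm',\quad \theta=\frac{tm'}{m^t},\quad p^t=(1-\theta)p+\theta p',\quad \delta^t=(1-\theta)\delta.\tag{13}
$$

The usage and budget of $(m^t,p^t,\delta^t)$ are the convex combinations, with weights $1-t$ and $t$, of those of the two triples. Hence the kernel $\mu_s^t=(1-\theta(s))\mu_s+\theta(s)\widehat{\mathbb P}_{p'(s)}$ lies in $\mathcal U^\circ$.

We have $f(\boldsymbol\alpha(s),\mu_s^t)\ge-C(1+\delta(s))$, and $\theta(s)\to0$ as $t\downarrow0$. Fatou's lemma and (L) give

$$
\liminf_{t\downarrow0}\int f(\boldsymbol\alpha(s),\mu_s^t)\,d\nu\ge\int f(\boldsymbol\alpha(s),\mu_s)\,d\nu.
$$

The suprema over $\mathcal U^\circ$ and $\mathcal U$ therefore agree, and part (i) completes the proof. ∎

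#### EC.2.2. Proofs of Section 3

**Proof of Theorem 3.** Fix a policy. A *field* is a measurable map $s\mapsto(m(s),\pi_s)$ with $\omega_1\le m\le\omega_2$ and $\int\delta(\pi_s)\,d\nu<\infty$. It defines a triple $(m,p(\pi),\delta(\pi))$, hence a usage $u$ and a budget $B$. Its value is $F=\int f(\boldsymbol\alpha(s),\mu(\pi_s))\,d\nu$. Let $\mathcal C\subset\mathbb R^{N+2}$ be the set of all resulting points $(u,B,F)$, and define

$$
v(z,t)=\sup\big\{F:\ (u,B,F)\in\operatorname{conv}\mathcal C,\ u\le\mathbf 1/N+z,\ B\le\delta_0+t\big\}.
$$

*Step 1: the Lagrangian.* For $\lambda,\psi\ge0$, we claim that the objective of (6) equals

$$
\sup_{(u,B,F)\in\mathcal C}\big\{F+\psi^\top(\mathbf 1/N-u)+\lambda(\delta_0-B)\big\}.\tag{14}
$$

The expression in braces is $\lambda(\delta_0-\bar e)+\bar\psi$ plus the integral of

$$
f(\boldsymbol\alpha(s),\mu(\pi_s))-m(s)\big[(\psi+\lambda(d(s)-e))^\top p(\pi_s)+\lambda\delta(\pi_s)\big].
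$$

This integrand is affine in $m(s)$, so by (10) its pointwise supremum is $\Phi$. The reference field $(\omega_1,\mathrm I_{(1,\widehat y_1)})$ gives an integrable lower bound for $\Phi$, uniformly in the decision.

By (F2), some measurable selector has integrand at least $\min\{\Phi,1/\eta\}-\eta$. Use it where $\delta(\pi_s)\le n$, and use the reference field elsewhere. This is a field. Letting $n\to\infty$ and then $\eta\downarrow0$ proves the claim. In particular, $D(\boldsymbol\alpha)\ge v(0,0)$.

*Step 2: multipliers.* The function $v$ is concave and nondecreasing. Every field satisfies

$$
F\le C\Big(1+\int\delta(\pi_s)\,d\nu\Big),\qquad
B\ge(\min\omega_1)\int\delta(\pi_s)\,d\nu-(\max\omega_2)\|e\|_\infty.
$$

So $F$ is bounded above by an increasing affine function of $B$ on $\operatorname{conv}\mathcal C$, and $v<\infty$ everywhere. Since $\delta_0>\delta_{\min}$, some point $P^0\in\mathcal C$ has $u\le\mathbf 1/N$ and $B<\delta_0$.

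Suppose $\chi>0$. The field with $m=\omega_1$ and $\pi_s=\frac1N\sum_i\mathrm I_{(i,\widehat y_i)}$ has $u=(1-\chi)\mathbf 1/N$. Mixing a small multiple of its point into $P^0$ makes all $N+1$ constraints strict. Thus $v$ is finite near the origin of $Z\times\mathbb R$, where $Z=\mathbb R^N$.

Suppose $\chi=0$. Then $m=\omega_1$, so $\mathbf 1^\top u=1$ on $\mathcal C$, and $P^0$ has $u=\mathbf 1/N$. The fields $\pi_s=\mathrm I_{(i,\widehat y_i)}$ have the unit vectors as usages. Mixing small multiples of their points into $P^0$ shows that $v$ is finite near the origin of $Z\times\mathbb R$, where now $Z=\{z:\mathbf 1^\top z=0\}$.

In both cases the restriction of $v$ to $Z\times\mathbb R$ has a supergradient $(\psi,\lambda)$ at the origin. Monotonicity gives $\lambda\ge0$, and also $\psi\ge0$ in the first case. In the second case, add a multiple of $\mathbf 1$ to $\psi$ so that $\min_i\psi_i=0$. For every point of $\mathcal C$,

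$$
F\le v(u-\mathbf 1/N,B-\delta_0)\le v(0,0)+\psi^\top(u-\mathbf 1/N)+\lambda(B-\delta_0).
$$

By (14), $D(\boldsymbol\alpha)=v(0,0)$, and these prices attain the infimum.

*Step 3: rounding.* We show that for each $(u,B,F)\in\operatorname{conv}\mathcal C$, some field has the same $u$ and $B$ and value at least $F-R\Gamma$.

Write the point as a convex combination of the points of fields $(m^l,\pi^l)$, $l\le J$, with weights $t_l$. Let $z^l(s)\in\mathbb R^{N+1}$ collect the integrands of $u$ and $B-\bar e$ for field $l$. Let $f^l(s)$ be the integrand of its value. Off the atoms, (F3) lets us select one of the $J$ fields at each $s$ while preserving the weighted integrals of $(z^l,f^l)$.

Let $s_1,s_2,\dots$ be the atoms, with weights $\nu_k$. Consider

$$
\Theta=\Big\{\theta\in\prod_k\Sigma_J:\ \sum_{k,l}\nu_k\theta_{kl}z^l(s_k)=\sum_{k,l}\nu_kt_lz^l(s_k)\Big\}.
$$

The sums converge absolutely and uniformly in $\theta$. Hence $\Theta$ is nonempty, convex and compact in the product topology. The continuous affine function $\sum_{k,l}\nu_k\theta_{kl}f^l(s_k)$ attains its maximum at an extreme point $\theta$, by the Krein–Milman theorem. This maximum is at least its value at $\theta_k\equiv t$.

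At most $N+1$ of the vectors $\theta_k$ fail to be vertices of $\Sigma_J$. Otherwise, choose $N+2$ of them, and for each a direction that transfers weight between two positive coordinates. The effects of these directions on the $N+1$ equations are linearly dependent. A small nonzero combination can then be both added to and subtracted from $\theta$ within $\Theta$, contradicting extremality.

Where $\theta_k$ is a vertex, use the corresponding field. At each remaining atom $s_k$, use

$$
m=\sum_l\theta_{kl}m^l,\qquad \pi=\sum_l\theta_l'\pi^l,\qquad \theta_l'=\frac{\theta_{kl}m^l}{m}.
$$

Then $m\pi=\sum_l\theta_{kl}m^l\pi^l$, so usage and budget are preserved. The risk at this atom is at least $\sum_l\theta_{kl}f^l-R$. If $f$ is concave, we can say more, because $\theta_l'\ge(1-\kappa)\theta_{kl}$:

$$
f(\boldsymbol\alpha(s_k),\mu(\pi))\ge\sum_l\theta_l'f^l\ge(1-\kappa)\sum_l\theta_{kl}f^l+\kappa\min_lf^l\ge\sum_l\theta_{kl}f^l-\kappa R.
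$$

In either case the total loss of value is at most $R\Gamma$.

*Step 4: a fixed policy.* Mixing with $P^0$ shows that $v(0,0)$ is unchanged if we require $B<\delta_0$. Step 3 turns each such point into a kernel in $\mathcal U^\circ$. In the other direction, (F2) lifts each kernel in $\mathcal U$ to a field with $u\le\mathbf 1/N$ and $B\le\delta_0$. Therefore

$$
\sup_{\mathcal U}\int f\,d\nu\ \le\ D(\boldsymbol\alpha)\ \le\ \sup_{\mathcal U^\circ}\int f\,d\nu+R\Gamma.\tag{15}
$$

Theorem 1(i) now gives $V(\boldsymbol\alpha)\le D(\boldsymbol\alpha)\le V(\boldsymbol\alpha)+R\Gamma$.

*Step 5: optimizing the policy.* Fix prices and $\eta>0$. Partition $\mathcal S$ into countably many measurable cells on which $\omega_1,\omega_2$ are constant and $\omega_2\lambda d$ varies by at most $\eta$ in the sup norm. We have

$$
H(\alpha,b,\lambda)\le H(\alpha,b',\lambda)+\|b-b'\|_\infty.
$$

Hence $\Phi(\alpha,s;\lambda,\psi)\le\Phi(\alpha,s';\lambda,\psi)+\eta$ for all $\alpha$ and all $s,s'$ in one cell.

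It follows that $\inf_\alpha\Phi$ is a limit of countably-valued measurable functions, so it is measurable. Also, a decision that is $\eta$-optimal at one point of a cell is $3\eta$-optimal throughout that cell. Thus $\inf_{\boldsymbol\alpha}\int\Phi\,d\nu=\int\inf_\alpha\Phi\,d\nu$. Interchanging the infima over prices and policies gives $D^*=\inf_{\boldsymbol\alpha}D(\boldsymbol\alpha)$. The bounds on $D^*$ follow from Step 4. ∎

**Proof of Proposition 5.** We have $0\le\check h(a)\le a$. For each $a_0<1$, the function $a\mapsto h(a_0)(a-a_0)_+/(1-a_0)$ is a convex minorant of $h$, so $\check h(1-)=1$. Hence $\sigma\ge0$ and $\int_0^1\sigma=1$. Put

$$
\Lambda(t)=\sup_{i,y}\big\{t\ell(y,\alpha)-b_i-\lambda\mathbb D_{\mathcal Y}(\widehat y_i,y)\big\}.
$$

The right side of (8) is $\int_0^1\Lambda(\sigma(a))\,da$, and its integrand has an integrable lower bound.

*Upper bound.* Let $(I,Y)\sim\pi$ and $Z=\ell(Y,\alpha)$. On an extended probability space, take a uniform variable $\zeta$ with $Z=F_Z^{-1}(\zeta)$ almost surely. Since $\check h\le h$, stochastic dominance gives $\rho_h(Z)\le\rho_{\check h}(Z)=\mathbb E[\sigma(\zeta)Z]$. Moreover,

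$$
\sigma(\zeta)Z\le\Lambda(\sigma(\zeta))+b_I+\lambda\mathbb D_{\mathcal Y}(\widehat y_I,Y).
$$

Take expectations and use (10).

*Lower bound.* The pairs $(z,c)=(\ell(y,\alpha),\,b_i+\lambda\mathbb D_{\mathcal Y}(\widehat y_i,y))$ form a subset of $\mathbb R^2$, which has a countable dense subset. By monotone convergence, it suffices to prove

$$
H\ge\int_0^1\max_k\{\sigma(a)z_k-c_k\}\,da
$$

for every finite collection of such pairs.

Discard the pairs that are not vertices of the lower convex hull. This leaves the maximum unchanged. The remaining pairs satisfy $z_1<\dots<z_n$, and the slopes $t_k=(c_{k+1}-c_k)/(z_{k+1}-z_k)$ are strictly increasing. Thus

$$
\max_k\{tz_k-c_k\}=tz_n-c_n+\sum_{k<n}(z_{k+1}-z_k)(t_k-t)_+.\tag{16}
$$

For $0=a_0\le a_1\le\dots\le a_n=1$, let $\pi$ put mass $a_k-a_{k-1}$ on a point $(i,y)$ that generates the $k$th pair. Summation by parts shows that the objective in (10) equals

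$$
z_n-c_n+\sum_{k<n}(z_{k+1}-z_k)\big(t_ka_k-h(a_k)\big).\tag{17}
$$

Choose a finite subset of $[0,1]$ that contains an $\eta$-maximizer of $t_ka-h(a)$ for every $k<n$. Let $a_k$ maximize $t_ka-h(a)$ over this subset. Adding the optimality inequalities for $k$ and $k+1$ gives $(t_{k+1}-t_k)(a_{k+1}-a_k)\ge0$. So the $a_k$ are nondecreasing, and they are admissible in (17).

The functions $h$ and $\check h$ have the same affine minorants, which gives

$$
\sup_a\{ta-h(a)\}=\sup_a\{ta-\check h(a)\}=\int_0^1(t-\sigma(a))_+\,da.
$$

As $\eta\downarrow0$, expression (17) therefore tends to the integral of (16) at $t=\sigma(a)$. This proves (8).

Finally, if $\ell$ is convex in $\alpha$, the integrand in (8) is a supremum of jointly convex functions, because $\sigma\ge0$. ∎

**Proof of Proposition 7.** Concavity implies (L). By Theorem 1(ii), $V(\alpha)$ is the supremum of $g(\alpha,p,\delta)$ over

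$$
(p,\delta,\varepsilon)\in\Sigma_N\times\mathbb R_+\times[1/\omega_2,1/\omega_1],
$$

subject to the $N+1$ affine inequalities in (5). The function $g$ is finite by Assumption 2.1. It is concave in $(p,\delta)$, as one sees by mixing labelled laws. The supremum is finite because $\delta$ is bounded on the feasible set.

If $\omega_1<1$, take a triple in $\mathcal V$ with $B<\delta_0$ and mix it slightly with $(\omega_1,\mathbf 1/N,0)$ as in (13). All $N+1$ inequalities become strict. Lagrange duality under Slater's condition gives

$$
V(\alpha)=\min_{\lambda,\psi\ge0}\ \sup_{p,\delta,\varepsilon}\Big\{g(\alpha,p,\delta)-(\psi+\lambda(d-e))^\top p-\lambda\delta+\varepsilon\big(\bar\psi+\lambda(\delta_0-\bar e)\big)\Big\}.
$$

The supremum separates and yields (9). If $\omega_1=\omega_2=1$, then (9) is Theorem 3 with $\Gamma=0$.

For convex $h$, the formula $\rho_h(Z)=\int_{\mathbb R}\big(1_{\{z\ge0\}}-h(F_Z(z))\big)\,dz$ shows that $\rho_h$ is concave in the distribution. ∎

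**Proof of Theorem 8.** Take an instance of (F4). We may assume $n\ge36/c_0$. Put $N=6n-3k+1$ and $K=rN$, so that $9n/2\le N\le6n$.

*The instance.* Let $\mathcal X=\mathbb R^K$ with the sup-norm cost, and let $\mathcal N=[-2,2]^K$. Let $S(x)$ be the smallest index of a largest coordinate of $x$, and let $\nu$ be uniform. Identify the vertices of the graph with the contexts $1,\dots,n$. On $\mathcal Y=[0,1]$ use the cost $|y-y'|$.

For each of the $3n/2$ edges, create a sample whose covariate is the indicator vector of its two endpoints and whose outcome is $1$. All other samples equal $(0,0)$. The costs are as follows:

- a zero sample has entry cost $0$ in every context;
- an edge sample has entry cost $0$ at its endpoints and $1/2$ elsewhere;
- every exit cost is at least $1$.

Write $w_s=N\,\mathbb Q(X\in\mathcal N,S(X)=s)=Nm(s)/K$. Choose the mass bounds so that $3\le w_s\le6$ for $s\le n$, and $w_s=1/(K-n)$ for $s>n$. Set $\delta_0=1/(NK)$.

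Send every edge sample to an endpoint, and distribute the zero samples so that $k$ vertices have $w_s=3$, the other vertices have $w_s=6$, and the remaining contexts have their prescribed mass. This uses all $N$ samples with budget $0$. Hence $\delta_{\min}=0<\delta_0$. Also $R=1$ and $\Gamma=n/(2K)$, which lies in the stated range.

*An independent set of size $k$ exists.* In the assignment just described, let this set be the $k$ vertices with $w_s=3$, and send each of them its three edges. By Theorem 1(i),

$$
KV^*\ge k+\frac{3n/2-3k}{6}=\frac n4+\frac k2.\tag{18}
$$

*The independence number is at most $k-c_0n$.* Let $\mathbb Q$ be feasible, and take $(I,X,Y)$ as in (12). Let $A_s=\{X\in\mathcal N,S(X)=s\}$, and define

$$
a_s=N\Pr(A_s,\ I\text{ is an edge incident to }s),\qquad
\xi_s=2N\,\mathbb E\big[(\|X-\widehat x_I\|_\infty+|Y-\widehat y_I|)1_{A_s}\big].
$$

An edge sample that enters a non-incident context pays at least $1/2$. Hence $N\,\mathbb E[Y1_{A_s}]\le a_s+\xi_s$. Also $\sum_s\xi_s\le2/K$, $w_s\ge1/K$, and $a_s=0$ for $s>n$. Therefore

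$$
\sum_{s\le K}\mathbb E[Y\mid A_s]\le\sum_{s\le n}\frac{a_s}{w_s}+2.
$$

For $s\le n$ put $t_s=(6-w_s)/3\in[0,1]$. Convexity of $1/w$ gives $1/w_s\le(1+t_s)/6$. The mass outside $\mathcal N$ is at most $\delta_0$, so $\sum_{s\le n}w_s\ge6n-3k-1$ and $\sum_st_s\le k+1$.

Let $T$ consist of $k$ vertices with the largest $a_s$, and let $e(T)$ be the number of edges inside $T$. Deleting one endpoint of each such edge leaves an independent set, so $e(T)\ge c_0n$. Exactly $3k-e(T)$ edges meet $T$, and every $a_s$ is at most $3$. Thus

$$
\sum_sa_st_s\le\sum_{s\in T}a_s+3\le3k-c_0n+3.
$$

Together with $\sum_sa_s\le3n/2$, this gives

$$
KV^*\le\frac16\Big(\frac{3n}2+3k-c_0n+3\Big)+2\le\frac n4+\frac k2-\frac{c_0n}{12}.\tag{19}
$$

The bounds on $V^*$ in (18) and (19) differ by $c_0n/(12K)=c_0\Gamma/6$. An approximation within $c_0\Gamma/13$ distinguishes the two cases. The construction has polynomial size for fixed $r$, so $c=c_0/13$ works. ∎

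#### EC.2.3. Proofs of Section 4

**Proof of Proposition 9.** Each $G_s$ is convex. By (10), it is an infimum of suprema of affine functions of $(\lambda,\psi)$ with gradients

$$
\big(\delta_0-\bar e-m(\delta(\pi)+p^\top(d-e)),\ \ \mathbf 1/N-mp\big).
$$

Their Euclidean norms are at most $\sqrt5(1+\max\omega_2)\le L$. So $G_s$ is $L$-Lipschitz, and the required subgradients exist. Write $G=\int G_s\,d\nu$.

Fix any policy $\boldsymbol\alpha$, and let $z^*=(\lambda,\psi)$ be the prices from Step 2 of the proof of Theorem 3. Since $0\le f\le1$, every field satisfies

$$
\psi^\top(\mathbf 1/N-u)+\lambda(\delta_0-B)\le1.
$$

Fields with $u\le\mathbf 1/N$ and $B\downarrow\delta_{\min}$ give $\lambda\le1/\Delta$. To bound $\psi$, use the uniform field of Step 2 if $\chi>0$. If $\chi=0$, use the field concentrated on a sample with $\psi_i=0$. Both have $B\le2$, so $\chi'\bar\psi\le1+2\lambda\le4/\Delta$. Hence $\|z^*\|_2\le\lambda+N\bar\psi\le\varrho$.

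Let $\gamma=\varrho/(L\sqrt T)$ be the step size. Projection onto the nonnegative orthant is nonexpansive, so

$$
\mathbb E\|z_{t+1}-z^*\|_2^2\le\mathbb E\|z_t-z^*\|_2^2-2\gamma\,\mathbb E[G(z_t)-G(z^*)]+\gamma^2L^2.
$$

Summing over $t$ and using convexity gives

$$
\mathbb E\,G\Big(\frac1T\sum_{t\le T}z_t\Big)\le G(z^*)+\frac{\varrho L}{\sqrt T}\le D(\boldsymbol\alpha)+\frac{\varrho L}{\sqrt T}.
$$

By Theorem 3, $V(\boldsymbol\alpha_T)\le G(\frac1T\sum_tz_t)+\eta$ and $\inf_{\boldsymbol\alpha}D(\boldsymbol\alpha)\le V^*+\Gamma$. Taking the infimum over $\boldsymbol\alpha$ proves the claim. ∎
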